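\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\let\hat\widehat
\let\tilde\widetilde
\def\ds{\displaystyle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\one{\mathbf{1}}
\def\op{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Optimal Polynomial-Time Rates\\ for Group Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf ABSTRACT}
\end{center}

\begin{quote}
{\small We determine how accurately a polynomial-time method can estimate
the coefficients of a group sparse linear model. There are $n$
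observations and $p\gg n$ groups of $d$ variables, of which
$s\ll\sqrt p$ are relevant. The design is Gaussian with an unknown,
well-conditioned covariance. The loss is the $\ell_r$ norm,
$2\le r\le\infty$, of the Euclidean errors of $N$ prespecified groups,
so the target ranges from one group to the whole vector. Up to
logarithmic factors, we construct a polynomial-time estimator with error
$$
(s\wedge N)^{1/r}\sqrt{\frac dn}\;+\;\frac{s\,d^{3/4}}{n}\,
\min\Bigl\{\sqrt N,\frac{n}{sd}\Bigr\}^{1/r}.
$$
Under the hypergraphic planted clique conjecture, we prove that no
polynomial-time estimator improves on this by a power of $n$. Without a
limit on computation, the optimal second term is only $s\sqrt d/n$.
Hence there is a computational gap even for one group, and even for a
nearly isotropic design. For the whole vector the gap disappears once
$d\ge s^{2-4/r}$, so large groups bring a computational benefit as well
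as a statistical one.}
\end{quote}

\vspace{0.2in} {\bf \noindent Keywords:} group sparsity,
$\ell_1\text{-}\ell_q$ regularization, $\ell_r$-consistency, rates of
convergence, debiasing, semidefinite programming, planted clique

\section{Introduction}

Suppose that we observe $Y\in\R^n$ and $X\in\R^{n\times m}$ from the
linear model
\begin{equation}\label{eq.model}
Y=X\beta^*+\epsilon=\sum_{j=1}^pX_j\beta^*_j+\epsilon .
\end{equation}
The $m=pd$ variables form $p$ groups of size $d$, so $X_j$ is an
$n\times d$ matrix and $\beta_j^*\in\R^d$. The rows of $X$ are
independent $\cN(0,\Sigma)$ vectors, with $\Sigma$ unknown. The noise is
independent of $X$ and has a known variance, which we normalize so that
$\epsilon\sim\cN(0,I_n)$. The set $S(\beta^*)=\{j:\beta^*_j\ne0\}$ has at
most $s$ elements. All of $p$, $s$ and $d$ may grow with $n$.

The standard estimators for this model are the group Lasso \citep{YL06}
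and its $\ell_1\text{-}\ell_q$ relatives. \citet{LZ08} analyzed this
family with growing groups and obtained rates for the prediction error
and the $\ell_1$ error. They asked how to obtain optimal rates in the
other $\ell_r$ norms. The Euclidean case is now well understood: the rate
is $\sqrt{s(d+\log p)/n}$, and the group Lasso attains it
\citep{HZ10,LPGT11}. A Euclidean bound, however, allows all of the error
to fall on one group. To interpret individual groups one needs a norm with
$r>2$, or a loss restricted to the groups of interest.

Much less is known about such losses. Bounds for penalized estimators rest
on coherence or cone invertibility conditions \citep{L08,YZ10,LPGT11}.
Optimal sup-norm bounds with a nearly linear sample size are available
when the covariance is known \citep{JM18,CLTZ26}. For unknown covariance
the main tool is debiasing \citep{ZZ14,GBRD14,JM14}, which was extended to
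groups by \citet{MZ16} and \citet{GS15}. The usual analysis bounds the
remaining bias of each group by a multiple of $s(d+\log p)/n$. For one
coefficient in an ungrouped model this order is unavoidable \citep{CG17}.
On the computational side, the lower bounds for sparse prediction of
\citet{ZWJ14} and \citet{BDT24} use ill-conditioned designs. Closest to
our work, \citet{XH26} give low-degree and sparse CCA evidence of a
barrier for testing one linear functional with a general loading when
$\Sigma$ is unknown. These works do not identify the best polynomial-time
rate for a large group, for a block of coefficients, or for the whole
vector in $\ell_r$ with $2<r<\infty$.

We obtain all of these rates from one formula. The upper bound improves on
groupwise debiasing in two ways. First, we select groups at the level where
they can be \emph{tested}, which is far below the level where they can be
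estimated. This lowers the bias from $sd/n$ to $sd^{3/4}/n$. Second, we
debias the target groups jointly with a semidefinite program, so that the
Euclidean norm of their bias grows like $N^{1/4}$ instead of $N^{1/2}$.
A reduction from hypergraphic planted clique shows that neither exponent
can be improved in polynomial time. We also find the minimax rate, which
shows that the remaining factors $d^{1/4}$ and $N^{1/4}$ are purely
computational. Only the computational lower bound depends on a conjecture.

Section \ref{sec.setup} fixes the setting, shows that the
$\ell_1\text{-}\ell_q$ estimators do not solve the problem, and summarizes
the results. Section \ref{sec.minimax} gives the minimax benchmark.
Sections \ref{sec.upper} and \ref{sec.lower} contain the two main
theorems, and Section \ref{sec.disc} discusses their scope.

\section{$\ell_r$ Consistency and $\ell_1\text{-}\ell_q$ Regularization}
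\label{sec.setup}

We write $\|\cdot\|$ for the Euclidean norm, $\hat\Sigma=X^TX/n$,
$L=\log p$ and $h=d+L$. For a set $A$ of groups, $x_A$ is the vector $x$
with all other groups set to zero, $X_A$ consists of the corresponding
columns, and $P_A$ is the projection onto their span. We pad the
pseudo-inverse $X_A^+$ with zero rows, so that $X_A^+Y\in\R^m$ is the least
squares fit on $A$. The parameter space is
$$
\Theta=\bigl\{(\beta^*,\Sigma):\ |S(\beta^*)|\le s,\ \ \|\beta^*\|\le n,\ \
\tfrac12I\preceq\Sigma\preceq2I\bigr\}.
$$
The bound on $\|\beta^*\|$ is used only to limit the number of steps of an
iteration. The following assumption is in force throughout.

\begin{assumption}\label{as.growth}
As $n\to\infty$, $shL=o(n)$ and $\max\{n,s^{2+\eta}\}\le p\le n^{C_0}$ for
fixed $\eta,C_0>0$.
\end{assumption}

Constants $c,C,C_1,\ldots$ depend at most on $\eta$ and $C_0$. An event
holds \emph{with high probability} (w.h.p.) if its probability tends to one
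uniformly over $\Theta$.

\begin{definition}(Loss)
The target is a set $J$ of $N$ groups, $1\le N\le p$. After relabeling,
$J=\{1,\ldots,N\}$. For $2\le r\le\infty$ let
$$
\|x\|_{J,r}=\Bigl(\sum_{j\in J}\|x_j\|^r\Bigr)^{1/r},
$$
with a maximum when $r=\infty$. For $d=1$ and $N=p$ this is the usual
$\ell_r$ norm.
\end{definition}

\begin{definition}(Polynomial time)
A polynomial-time estimator is a possibly randomized algorithm with input
$(X,Y,s,d,N)$ and running time polynomial in $n$ and $m$. As is customary,
we count real arithmetic operations, elementary functions, and Gaussian
and uniform draws at unit cost. See \citet{MW15} for a treatment of
discretization.
\end{definition}

With $1/q+1/q'=1$, the estimator of \citet{LZ08} is
$$
\hat\beta^{\lambda,q}\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|^2+\lambda\Omega(\beta),
\qquad \Omega(\beta)=\sum_{j=1}^pd^{1/q'}\|\beta_j\|_{\ell_q}.
$$
When $\lambda$ dominates the noise, a single coordinate of this estimator
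can carry an error as large as the whole Euclidean rate.

\begin{proposition}\label{prop.lq}
Suppose that $s\to\infty$. There are parameters in $\Theta$ for which, with
probability tending to one, every $q\in[1,\infty]$ and every
$\lambda\ge8\sqrt{\log m/n}$ satisfy
$$
\|\hat\beta^{\lambda,q}-\beta^*\|_{\ell_\infty}\ge c\sqrt{sd\log m/n}.
$$
\end{proposition}

\noindent{\bf Proof:} Let $\beta^*$ equal $4$ on every coordinate of
$S=\{1,\ldots,s\}$ and zero elsewhere. Let $e$ be the first coordinate
vector, $T=\{2,\ldots,s\}$, $t=s-1$ and $v=\one_T/\sqrt{td}$. Take
$\Sigma^{-1}=I+(ev^T+ve^T)/2$ and $u=\Sigma^{-1}e=e+v/2$. With probability
tending to one, for all $\lambda$ in the stated range,
$$
\|X^T\epsilon/n\|_{\ell_\infty}\le\lambda/2,\qquad
|u^TX^T\epsilon/n|\le\lambda,\qquad
\|(\hat\Sigma-\Sigma)u\|_{\ell_\infty}\le C\sqrt{\log m/n},
$$
and $\|Xx\|/\sqrt n\ge c\|x\|-C\sqrt{\log m/n}\,\|x\|_{\ell_1}$ for all $x$
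\citep[Theorem 1]{RWY10}.

Put $\gamma=\hat\beta-\beta^*$. We have $\Omega\ge\|\cdot\|_{\ell_1}$ with
equality at $\beta^*$, so comparing objective values gives
$\gamma^T\hat\Sigma\gamma\le\lambda(3\|\gamma_S\|_{\ell_1}-\|\gamma_{S^c}\|_{\ell_1})$.
Since $sd\log m=o(n)$, it follows that $\|\gamma\|_{\ell_1}\le C\lambda sd$.
We may assume that $\|\gamma\|_{\ell_\infty}<1$, as otherwise the claim
holds. The KKT conditions read $X^T(Y-X\hat\beta)/n=\lambda z$ with
$z\in\partial\Omega(\hat\beta)$. Here $e^Tz\ge0$ because
$e^T\hat\beta>0$, and
$$
4\,\one_T^Tz=z^T\hat\beta_T-z^T\gamma_T\ge\Omega(\hat\beta_T)-\Omega(\gamma_T)\ge3td-td .
$$
Thus $u^Tz\ge\sqrt{td}/4$. Multiplying the KKT conditions by $u^T$ gives
$$
-e^T\gamma=\lambda u^Tz-\frac{u^TX^T\epsilon}n+u^T(\hat\Sigma-\Sigma)\gamma
\ge\lambda\Bigl(\frac{\sqrt{td}}4-1-Csd\sqrt{\frac{\log m}n}\Bigr)
\ge\frac{\lambda\sqrt{sd}}8 .\quad\Box
$$

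Our results are stated in terms of
\begin{equation}\label{eq.rates}
s_N=s\wedge N,\qquad
\omega=s_N^{1/r}\sqrt{\frac dn},\qquad
k_*=\min\Bigl\{\sqrt N,\frac n{sd}\Bigr\},\qquad
\psi=\frac{sd^{3/4}}n\,k_*^{1/r}.
\end{equation}
We call $\omega$ the oracle rate, since up to logarithms it is the error of
least squares on the true support. The table lists the worst-case errors,
omitting factors $n^{o(1)}$.

\begin{center}
\begin{tabular}{lll}
$\ell_1\text{-}\ell_q$ estimators as above, $N=p$: & at least $\sqrt{sd/n}$ & (R1)\\[6pt]
Minimax rate: & $\omega+s\sqrt d/n$ & (R2)\\[6pt]
Our polynomial-time estimator: & at most $\omega+\psi$ & (R3)\\[6pt]
Any polynomial-time estimator (conditional): & at least $\omega+\psi$ & (R4)
\end{tabular}
\end{center}

\begin{remark}\label{rem.samples}
One way to compare (R2) with (R3) and (R4) is through the sample size
needed for the oracle rate, in addition to $n\ge sd$. The last column is
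what the groupwise bias bound $sd/n$ requires.
\begin{center}
\begin{tabular}{lccc}
Target & any method & polynomial time & groupwise bound\\ \hline
\rule{0pt}{15pt}one group & $s^2$ & $s^2\sqrt d$ & $s^2d$\\[3pt]
$N\ll s$, $d=1$, $r=2$ & $s^2/N$ & $s^2/\sqrt N$ & $s^2$\\[3pt]
all groups, $r>2$ & $s^{2-2/r}$ & $s^2d^{(r-4)/(2r-4)}$ & $s^2d$
\end{tabular}
\end{center}
In the last row, the polynomial-time requirement follows from $n\ge sd$
exactly when $d\ge s^{2-4/r}$. For $d=1$, in contrast, the requirement
jumps from $s$ at $r=2$ to $s^2$ at every $r>2$.
\end{remark}

We close the section with one lemma for the upper bounds and one for the
lower bounds. Let $\cU_k$ be the set of unit vectors with at most $k$
nonzero groups.

\begin{lemma}\label{lem.design}
Let $G$ have $\nu$ independent $\cN(0,\Sigma)$ rows, and let
$P,Q\in\{I,\Sigma^{-1}\}$. With probability at least $1-2e^{-kh}$,
$$
\sup_{u,v\in\cU_k}|u^TP(G^TG-\nu\Sigma)Qv|\le C_1(\sqrt{\nu kh}+kh).
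$$
\end{lemma}

\noindent{\bf Proof:} For fixed $u,v$ the expression is a centered sum of
$\nu$ independent products of two Gaussian variables, each of variance at
most $2$. There are at most $p^k$ supports, and the unit sphere on each has
a $1/4$-net with at most $9^{kd}$ points. The supremum is at most twice the
maximum over pairs of net points, and there are at most $e^{5kh}$ pairs.
Apply Bernstein's inequality and the union bound. $\Box$

\medskip
Call an $m\times m$ matrix $M$ \emph{$k$-admissible} if
\begin{equation}\label{eq.adm}
|u^T(I-M\hat\Sigma)v|\le2C_1\sqrt{kh/n}\quad\text{and}\quad
u^TM\hat\Sigma M^Tu\le4\qquad\text{for all }u,v\in\cU_k .
\end{equation}
If $kh=o(n)$, the lemma shows that w.h.p.\ $\Sigma^{-1}$ is $k$-admissible
and
\begin{equation}\label{eq.eig}
1/4\le v^T\hat\Sigma v\le4\qquad\text{for all }v\in\cU_k .
\end{equation}

\begin{lemma}\label{lem.collider}
Let $u=(u_0,u_1,\ldots)$ and $z$ be vectors with $u_0=1$ and
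$\|u\|\|z\|\le1/4$, and put $\alpha=\|z\|^2$. Let $U$ and $Z$ be independent
standard Gaussian vectors and $V=(u^TU)z+Z$. Then the covariance of $(U,V)$
has spectrum in $[1/2,2]$, and
$$
\sqrt{1+\alpha}\;U_0=-\frac{\alpha}{\sqrt{1+\alpha}}\sum_{i\ne0}u_iU_i
+\frac{z^TV}{\sqrt{1+\alpha}}+\epsilon_0 ,
$$
where $\epsilon_0\sim\cN(0,1)$ is independent of $((U_i)_{i\neq0},V)$. The
vector of coefficients has norm at most one.
\end{lemma}

\noindent{\bf Proof:} The linear map $(U,Z)\mapsto(U,V)$ is within $1/4$ of
the identity in operator norm, which gives the spectrum. The joint density
is proportional to $\exp\{-(\|U\|^2+\|V-(u^TU)z\|^2)/2\}$. Completing the
square in $U_0$ shows that, given the other variables, $U_0$ is Gaussian
with variance $1/(1+\alpha)$ and mean
$(z^TV-\alpha\sum_{i\ne0}u_iU_i)/(1+\alpha)$. Finally,
$\alpha\|u\|+\|z\|\le1$. $\Box$

\section{Minimax Rates}\label{sec.minimax}

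This section finds the best rate when computation is unrestricted. The
selection rule in the upper bound is in the spirit of \citet{GL11}. The
mixture in the lower bound is a grouped form of those used by
\citet{RSZZ15} and \citet{CG17}.

\begin{theorem}\label{thm.minimax}
Let $2\le r\le\infty$. There is an estimator such that w.h.p.
\begin{equation}\label{eq.mmup}
\|\hat\beta-\beta^*\|_{J,r}\le C\Bigl(s_N^{1/r}\sqrt{\frac hn}+\frac{s\sqrt{hL}}n\Bigr).
\end{equation}
Conversely, for all large $n$, every estimator satisfies
\begin{equation}\label{eq.mmlow}
\sup_\Theta\P\biggl(\|\hat\beta-\beta^*\|_{J,r}\ge
c\Bigl(s_N^{1/r}\sqrt{\frac{d+\log(N/s_N)}n}+\frac{s\sqrt{hL}}n\Bigr)\biggr)\ge\frac14 .
\end{equation}
\end{theorem}

\begin{remark}
The bounds agree up to constants if $N=p$ or $d\ge L$. Otherwise their
first terms differ by at most a factor $C\sqrt L$.
\end{remark}

\noindent{\bf Proof:} \emph{Upper bound.} Condition on a design that
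satisfies \eqref{eq.eig} with $k=2s$ and has a $2s$-admissible matrix.
Choose such a matrix $M$ as a function of $X$, and put $B=I-M\hat\Sigma$.
For $|A|\le2s$ define the debiased least squares fit
\begin{equation}\label{eq.debias}
\tilde\beta^A=X_A^+Y+\frac1nMX^T(Y-P_AY).
\end{equation}
Let $[x]=\max_{|A|\le s}\|x_A\|_{J,r}$, which is a seminorm. Among sets of
$s$ groups, let $\hat A$ minimize
$$
\Delta(A)=\max_{|T|=s}\,[\tilde\beta^{A\cup T}-\tilde\beta^A].
$$
The estimator $\hat\beta$ keeps the $s_N$ largest groups of
$\tilde\beta^{\hat A}$ in $J$ and sets the others to zero.

Fix $S\supseteq S(\beta^*)$ with $|S|=s$. For $A\supseteq S$,
$$
\tilde\beta^A-\beta^*=W+W^A,\qquad W=MX^T\epsilon/n,\qquad W^A=BX_A^+\epsilon .
$$
Let $\bar W=\max_{|T|=s}[W^{S\cup T}]$. Then
$\Delta(\hat A)\le\Delta(S)\le2\bar W$. Passing through
$\tilde\beta^{\hat A\cup S}$ gives
$[\tilde\beta^{\hat A}-\beta^*]\le[W]+3\bar W$. Among vectors with at most
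$s$ nonzero groups, $\hat\beta$ minimizes
$[\tilde\beta^{\hat A}-\,\cdot\,]$. Also, $\hat\beta-\beta^*$ has at most
$2s$ nonzero groups. Hence
\begin{equation}\label{eq.chain}
\|\hat\beta-\beta^*\|_{J,r}\le2[\hat\beta-\beta^*]\le4[W]+12\bar W .
\end{equation}

Suppose that a centered Gaussian vector $g$ has
$\mathrm{Var}(u^Tg)\le\sigma^2$ for all $u\in\cU_s$. Then
$\E[g]\le s_N^{1/r}\,\E\max_j\|g_j\|\le C\sigma s_N^{1/r}\sqrt h$. Since
$r\ge2$, duality expresses $[g]$ as a supremum of $u^Tg$ over vectors $u$
with $\|u\|\le1$ and at most $s$ nonzero groups. Gaussian concentration
therefore gives
$$
\P\bigl([g]>\sigma(Cs_N^{1/r}\sqrt h+x)\bigr)\le e^{-x^2/2}.
$$
Apply this to $W$ with $\sigma=2/\sqrt n$ and $x=2\sqrt L$. Since
$\|X_A^+\|_\op\le2/\sqrt n$, it also applies to each $W^{S\cup T}$ with
$\sigma=C\sqrt{sh}/n\le1/\sqrt n$. For these at most $p^s$ vectors take
$x=2\sqrt{sL}$. Substituting in \eqref{eq.chain} proves \eqref{eq.mmup}.

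\emph{Lower bound.} It suffices to treat the two terms separately. For the
first, take $\Sigma=I$. By a volume comparison, the set
$\{x\in\R^d:1/2\le\|x\|\le1\}$ contains $81^d$ points at mutual distance at
least $1/162$. Form $s_N$ disjoint blocks of $\lfloor N/s_N\rfloor$ groups
in $J$. In each block choose one group and assign it one of these points.
This gives $F=81^d\lfloor N/s_N\rfloor$ choices per block. A Hamming ball
of radius $s_N/2$ contains at most $2^{s_N}F^{s_N/2}\le F^{3s_N/4}$ of the
$F^{s_N}$ configurations. Thus there are at least $F^{s_N/4}\ge3$
configurations, any two of which differ in more than half of the blocks.
Multiply them by $a=c\sqrt{\log F/n}$. Their mutual distances in the loss
are at least $a(s_N/2)^{1/r}/162$, and the Kullback--Leibler divergences
are at most $2ns_Na^2$. For small $c$, Fano's method
\citep[Theorem 2.5]{T09} gives the first term.

If $s=1$, the second term is smaller than the first. Otherwise put $t=s-1$,
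and form $t$ disjoint blocks of $F=\lfloor(p-1)/t\rfloor$ groups from
$\{2,\ldots,p\}$. Draw $z$ by choosing one group uniformly from each block
and filling it with independent uniform signs times $\rho$. Then
$\alpha=\|z\|^2=td\rho^2$ is not random. Apply Lemma \ref{lem.collider}
with $u=(1,\pm1)$. The response is $\sqrt{1+\alpha}\,U_0$, the first
variable of group $1$ is $U_1$, the rest of that group is independent
standard Gaussian, and $V$ fills groups $2,\ldots,p$.

Let $\P_\pm$ be the laws of $n$ observations, averaged over $z$. Let $\P_0$
be the law obtained by replacing $V$ with $Z$. Condition on the $n$ copies
of $U$, and let $y\in\R^n$ collect the values of $U_0\pm U_1$. With
probability tending to one, $\|y\|^2\le3n$. On this event the conditional
second moment of the likelihood ratio is
$$
\E_{z,z'}\exp(\|y\|^2z^Tz')=\Bigl(1+\frac{\cosh^d(\|y\|^2\rho^2)-1}F\Bigr)^t
\le\exp\Bigl(\frac tF\cosh^d(3n\rho^2)\Bigr),
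$$
where $z'$ is an independent copy of $z$. Choose $3n\rho^2=c\sqrt{hL}/d$
with $c\le1$. Use $\log\cosh x\le x$ if $d\le L$, and
$\log\cosh x\le x^2/2$ if $d>L$. In both cases
$\cosh^d(3n\rho^2)\le p^{2c}$. Since $t/F\le4p^{-\eta/(2+\eta)}$, the
second moment tends to one for small $c$. Hence $\P_+$ and $\P_-$ both
approach $\P_0$ in total variation.

Now $\alpha=ct\sqrt{hL}/(3n)\to0$, so all the parameters used lie in
$\Theta$. The coefficient of $U_1$ is $\mp\alpha/\sqrt{1+\alpha}$ under
$\P_\pm$. Under one of the two laws, any estimator therefore has error at
least $\alpha/2$ with probability at least $1/2-o(1)$. $\Box$

\section{Polynomial-Time Estimation}\label{sec.upper}

The estimator above searches over supports twice, to find $M$ and to find
$\hat A$. In this section we replace both searches.

\begin{theorem}\label{thm.upper}
Let $t_0=\lceil2304L\rceil$ and $\bar s=(t_0+1)s$. There is a
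polynomial-time estimator such that w.h.p., simultaneously for all
$2\le r\le\infty$,
\begin{equation}\label{eq.up}
\|\hat\beta-\beta^*\|_{J,r}\le C(\bar s\wedge N)^{1/r}\sqrt{\frac hn}
+C\,\frac{\bar sh^{3/4}L^{1/4}}n\min\Bigl\{\sqrt N,\frac n{\bar sh}\Bigr\}^{1/r}.
\end{equation}
In particular, the error is at most $CL^2(\omega+\psi)$.
\end{theorem}

\begin{remark}
The bias of a debiased estimator is a product of two errors, one from the
approximate inverse $M$ and one from the initial fit. Ignoring logarithms,
the usual analysis bounds each by $\sqrt{sd/n}$. With a least squares
initial fit, only the part of the second error caused by omitted groups
contributes to the bias. We make that part as small as
$(s\sqrt d/n)^{1/2}$.
\end{remark}

We split the sample into two halves. To keep the notation simple we write
$n$ for the size of each half, which changes only constants.

\subsection{Group Selection at the Testing Rate}

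On the first half we run forward selection in batches. Start with
$A_0=\emptyset$. Obtain $A_{t+1}$ from $A_t$ by adding the $s$ groups
$j\notin A_t$ with the largest values of
$\|(P_{A_t\cup\{j\}}-P_{A_t})Y\|$. Return $A=A_{t_0}$.

The threshold $\sqrt{d\log p}$ for squared group norms is familiar from
normal means models \citep{KLW11}. The comparison of marginal and joint
gains below is of the kind used by \citet{DK11}.

\begin{lemma}\label{lem.screen}
W.h.p., $\|\beta^*_{A^c}\|^2\le C\bar s\sqrt{hL}/n$.
\end{lemma}

\noindent{\bf Proof:} Condition on a design satisfying \eqref{eq.eig} with
$k=\bar s$, and put $f=X\beta^*$. For disjoint sets $A',T$ with $|A'|=ts$,
$0\le t<t_0$ and $|T|=s$, define
$$
Q=Q(A',T)=\sum_{j\in T}(P_{A'\cup\{j\}}-P_{A'}),\qquad \Pi=P_{A'\cup T}-P_{A'} .
$$
With $Z=(I-P_{A'})X_T$ we have
$Q=Z\,\mathrm{diag}(Z_j^TZ_j)^{-1}Z^T$ and $\Pi=Z(Z^TZ)^{-1}Z^T$. The
matrix $Z^TZ/n$ is a Schur complement of the submatrix of $\hat\Sigma$ on
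$A'\cup T$. Its spectrum, and that of each diagonal block, therefore lies
in $[1/4,4]$. Consequently
\begin{equation}\label{eq.Q}
\Pi/16\preceq Q\preceq16\,\Pi,\qquad \mathrm{tr}\,Q=sd,\qquad \|Q\|_F^2\le16sd .
\end{equation}
Let $x=2\bar sL$. By the tail bounds for Gaussian quadratic forms
\citep[Lemma 1]{LM00} and linear forms, with probability at least
$1-4e^{-x}$,
$$
|\epsilon^TQ\epsilon-sd|\le8\sqrt{sdx}+32x,\qquad
2|f^TQ\epsilon|\le2\|Qf\|\sqrt{2x}\le\tfrac12f^TQf+64x .
$$
There are at most $2p^{\bar s}$ pairs $(A',T)$. So w.h.p., for all of them,
\begin{equation}\label{eq.unif}
|Y^TQY-sd-f^TQf|\le\tfrac12f^TQf+\zeta,\qquad\zeta=C\bar s\sqrt{hL}.
\end{equation}

Let $e_t=\|(I-P_{A_t})f\|^2$. The batch $\hat T$ added to $A_t$ maximizes
$Y^TQ(A_t,T)Y$. Compare it with a batch $T^*$ containing
$S(\beta^*)\setminus A_t$. The term $sd$ is the same for both, so
\eqref{eq.unif} and \eqref{eq.Q} give
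$$
16(e_t-e_{t+1})\ge f^TQ(A_t,\hat T)f\ge\tfrac13f^TQ(A_t,T^*)f-\tfrac43\zeta
\ge\tfrac1{48}e_t-\tfrac43\zeta .
$$
Thus $e_{t+1}\le(1-1/768)e_t+\zeta$. Since $e_0\le Cp^3$, we obtain
$e_{t_0}\le C+768\zeta$. Finally $|A\cup S(\beta^*)|\le\bar s$, so
\eqref{eq.eig} gives $e_{t_0}\ge n\|\beta^*_{A^c}\|^2/4$. $\Box$

\subsection{Joint Debiasing by Semidefinite Programming}

In the rest of this section $(X,Y,\epsilon)$ refer to the second half. Put
$B=I-M\hat\Sigma$, and let $B_J$ consist of the $Nd$ rows of $B$ that
belong to $J$. We need $B_J$ to be small on sparse vectors. We impose a
sufficient condition, which is a block form of the dual of the sparse PCA
relaxation of \citet{AEJL07}: there is a symmetric matrix $H$, with
$d\times d$ blocks $H_{jl}$, such that
\begin{equation}\label{eq.sdp}
B_J^TB_J\preceq C_2\frac{Nh}nI+H,\qquad
\max_{j,l}\|H_{jl}\|_\op\le C_2\frac{\sqrt N\,h}n .
\end{equation}
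By a Schur complement, these are linear matrix inequalities jointly in
$(M,H)$.

\begin{lemma}\label{lem.sdp}
If $Nh\le n$ and $C_2$ is large enough, then w.h.p.\ \eqref{eq.sdp} has a
solution with $M=\Sigma^{-1}$.
\end{lemma}

\noindent{\bf Proof:} Let $W$ consist of the $Nd$ columns of
$X\Sigma^{-1}$ that belong to $J$. It is uncorrelated with $X_{J^c}$, and
hence independent of it. We have $B_J=(B',B'')$, where
$$
B'=I-W^TX_J/n,\qquad B''=-W^TX_{J^c}/n .
$$
Lemma \ref{lem.design} with $k=N$ gives $\|B'\|_\op^2\le CNh/n$ and
$\|W\|_\op^2\le Cn$ w.h.p. Let $O$ be an $n\times Nd$ matrix, determined by
$W$, whose orthonormal columns span the range of $W$. Then
$$
B''^TB''\preceq\frac Cn\,G^TG,\qquad G=O^TX_{J^c}.
$$
By independence, $G$ has $Nd$ independent $\cN(0,\Sigma_{J^cJ^c})$ rows.
Lemma \ref{lem.design} with $k=1$ and $\nu=Nd$ shows that w.h.p.\ every
block of $H'=G^TG-Nd\,\Sigma_{J^cJ^c}$ has norm at most
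$C_1(\sqrt{Ndh}+h)\le2C_1\sqrt N\,h$. Splitting any $x$ as $(x',x'')$
according to $J$ and $J^c$, we get
$$
\|B_Jx\|^2\le2\|B'x'\|^2+2\|B''x''\|^2
\le C'\frac{Nh}n\|x\|^2+\frac{2C}n\,x''^TH'x'' .
$$
Take $H=(2C/n)H'$, padded with zeros. $\Box$

\medskip
We can now define the estimator. Call the target \emph{small} if
$\sqrt N\le\min\{\bar s,n/(\bar sh)\}$, which implies $Nh\le n$. With large
constants $C_3,C_4\ge1$, set
$$
a=7\sqrt{h/n},\qquad E=C_3\bigl(\bar s\sqrt{hL}/n\bigr)^{1/2},\qquad
b=C_4E\sqrt{\bar sh/n}.
$$
\begin{enumerate}
\item Compute $A$ from the first half, and put $\beta^A=X_A^+Y$.
\item Using $X$ only, find a $1$-admissible $M$ with $\|M\|_\op\le2$. If
the target is small, require \eqref{eq.sdp} as well. Form $\tilde\beta^A$
as in \eqref{eq.debias}.
\item Return any $\hat\beta$ that satisfies the following constraints on
$\beta$. The last one is imposed only if the target is small.
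\begin{align}
\sum_{j=1}^p\bigl(\|\beta_j-\beta^A_j\|-a\one\{j\in A\}\bigr)_+^2&\le E^2,\label{eq.c1}\\
\max_j\|\beta_j-\tilde\beta^A_j\|&\le a+b,\label{eq.c2}\\
\sum_{j\in J}\bigl(\|\beta_j-\tilde\beta^A_j\|-a\bigr)_+^2&\le\sqrt N\,b^2.\label{eq.c3}
\end{align}
\end{enumerate}
If a step is infeasible, return zero. For $k=1$, condition \eqref{eq.adm}
consists of $p^2+p$ operator norm bounds on affine functions of $M$. Steps
2 and 3 are therefore bounded convex feasibility problems of polynomial
size. The analysis below tolerates a constant-factor violation of each
bound, so approximate solutions suffice, and the estimator runs in
polynomial time.

\medskip
\noindent{\bf Proof of Theorem \ref{thm.upper}:} Condition on the first
half and on $X$. W.h.p.\ the conclusion of Lemma \ref{lem.screen} holds,
\eqref{eq.eig} holds with $k=\bar s$, and Step 2 is feasible. We first show
that $\beta^*$ is feasible in Step 3. Put
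$\delta=X_A^+X\beta^*_{A^c}-\beta^*_{A^c}$. This vector has at most
$\bar s$ nonzero groups, and $\|\delta\|\le5\|\beta^*_{A^c}\|\le E$. Direct
calculation gives
\begin{equation}\label{eq.decomp}
\beta^A-\beta^*=X_A^+\epsilon+\delta,\qquad
\tilde\beta^A-\beta^*=\Bigl(\frac1nMX^T+BX_A^+\Bigr)\epsilon+B\delta .
\end{equation}
If $x$ has at most $\bar s$ nonzero groups, $1$-admissibility gives
\begin{equation}\label{eq.row}
\max_j\|(Bx)_j\|\le2C_1\sqrt{h/n}\,\sum_l\|x_l\|\le2C_1\sqrt{\bar sh/n}\;\|x\| .
\end{equation}
Hence, in each of the two matrices that multiply $\epsilon$ in
\eqref{eq.decomp}, the $d$ rows of any group have operator norm at most
$3/\sqrt n$. These matrices do not depend on $\epsilon$. So with
probability at least $1-2/p$, every group of both noise terms has norm at
most $3(\sqrt d+2\sqrt L)/\sqrt n\le a$. The first noise term vanishes
outside $A$, so $\beta^*$ satisfies \eqref{eq.c1}. Applying \eqref{eq.row}
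to $\delta$ gives \eqref{eq.c2}. For a small target, \eqref{eq.sdp} and
$\sqrt N\le\bar s$ give
$$
\|B_J\delta\|^2\le C_2\frac{Nh}n\|\delta\|^2
+C_2\frac{\sqrt N\,h}n\Bigl(\sum_l\|\delta_l\|\Bigr)^2
\le2C_2\sqrt N\,\frac{\bar sh}nE^2\le\sqrt N\,b^2 ,
$$
which yields \eqref{eq.c3}.

Now let $\xi_j=\|\hat\beta_j-\beta^*_j\|$ for $j\in J$. Write
$\xi=\xi'+\xi''$, where $\xi_j'=\xi_j\wedge2a$ and $\xi_j''=(\xi_j-2a)_+$.
Both $\hat\beta$ and $\beta^*$ are feasible, so the triangle inequality
gives
$$
\|\xi\|\le2a\sqrt{\bar s}+2E\le Ca\sqrt{\bar s},\qquad
\|\xi''\|\le2E,\qquad\|\xi''\|_{\ell_\infty}\le2b .
$$
For a small target we also have $\|\xi''\|\le2N^{1/4}b$. We use the
inequality $\|y\|_{\ell_r}\le\|y\|^{2/r}\|y\|_{\ell_\infty}^{1-2/r}$. It
gives
$$
\|\xi'\|_{\ell_r}\le Ca(\bar s\wedge N)^{1/r},\qquad
\|\xi''\|_{\ell_r}\le2b\Bigl(\frac{E^2}{b^2}\Bigr)^{1/r}
\le2b\Bigl(\frac n{\bar sh}\Bigr)^{1/r},
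$$
and $\|\xi''\|_{\ell_r}\le2b(\sqrt N)^{1/r}$ for a small target. Since
$b=C\bar sh^{3/4}L^{1/4}/n$, this proves \eqref{eq.up} unless
$\bar s<\sqrt N\le n/(\bar sh)$. In that case $\bar s^2h\le n$, so
$b\le C\bar sh/n\le Ca$. Then every $\xi_j$ is at most $Ca$, and the bound
for $\xi'$ applies to $\xi$ itself. The last assertion of the theorem
follows from $\bar s\le CsL$ and $h\le2dL$. $\Box$

\section{Computational Optimality}\label{sec.lower}

We now show that Theorem \ref{thm.upper} cannot be improved by a power of
$n$. Reductions from planted clique were brought to sparse PCA by
\citet{BR13}. We use the hypergraph version of the conjecture, which is a
standard assumption for tensor problems \citep{ZX18,BB20,LuoZ22}.

\begin{assumption}\label{as.hpc}(Hypergraphic planted clique)
Fix any integer $t\ge2$ and any $\theta\in(0,1/2)$. Under the null
hypothesis, each $t$-subset of $D$ vertices is a hyperedge independently
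with probability $1/2$. Under the alternative, all $t$-subsets of a
uniformly random set of $\lfloor D^{1/2-\theta}\rfloor$ vertices are added
as hyperedges. For every randomized polynomial-time test, the sum of the
two error probabilities has limit inferior at least $1/2$ as $D\to\infty$.
\end{assumption}

\begin{theorem}\label{thm.lower}
Suppose that Assumption \ref{as.hpc} holds. Fix $2\le r\le\infty$ and
$0<\tau<1$. Along any sequence $(p,s,d,N)$ satisfying Assumption
\ref{as.growth}, every polynomial-time estimator has
$$
\liminf_{n\to\infty}\ \sup_\Theta\
\P\Bigl(\|\hat\beta-\beta^*\|_{J,r}\ge n^{-\tau}(\omega+\psi)\Bigr)\ge\frac14 .
$$
\end{theorem}

\begin{remark}
The hard instance has about $s$ nuisance groups. Each contains about
$\sqrt d$ coefficients of size about $n^{-1/2}$, which is too weak for a
test of that group to detect. Through Lemma \ref{lem.collider} they induce
a coefficient of size about $s\sqrt d/n$ on about $\sqrt d$ unknown
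coordinates in each of about $k_*$ target groups. The loss of missing these
coefficients is about $\psi$. The four unknown sets (target groups,
nuisance groups, and the coordinates within each kind) come from four
collections of parts of one hypergraph. The resulting covariance satisfies
$\|\Sigma-I\|_\op\to0$.
\end{remark}

The next lemma turns a binary matrix into independent observations. Its
first step is the Gaussianization device of \citet{MW15} and \citet{BBH18}.

\begin{lemma}\label{lem.reduce}
Let $\Gamma$ be an $n_1\times n_2$ binary matrix with $n_1\le n$. Suppose
that it equals one on $R\times K$, where $|R||K|\le n$, and has independent
fair bits elsewhere. Put $\rho=1/(27\sqrt{n\log n})$. There is a
polynomial-time map, not depending on $R$ or $K$, whose output on $\Gamma$
is within total variation $o(1)$ of $n$ independent copies of
$$
U\sim\cN(0,I_{n_1}),\qquad V=(\one_R^TU)\,\rho\one_K+Z ,
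$$
where $Z\sim\cN(0,I_{n_2})$ is independent of $U$.
\end{lemma}

\noindent{\bf Proof:} Put $\mu=1/(9\sqrt{\log n})$, and let $\phi$ be the
standard Gaussian density. Let $f_1$ be the density of $\cN(\mu,1)$
conditioned to be at most $3\sqrt{\log n}$. For large $n$ the conditioning
removes mass at most $n^{-4}$, and $f_1/\phi\le e^{1/3}/(1-n^{-4})\le2$. So
$f_0=2\phi-f_1$ is also a density. Replace each entry $\Gamma_{ij}$ by an
independent draw from $f_{\Gamma_{ij}}$. This can be done by rejection
sampling, with polynomially many trials and failure probability $o(1)$.
A fair bit becomes exactly $\cN(0,1)$. Up to total variation $o(1)$, we
therefore obtain
$$
\Gamma'=\mu\one_R\one_K^T+G,
$$
where $G$ has independent standard Gaussian entries.

Draw independent standard Gaussian matrices $\mathbf U\in\R^{n\times n_1}$
and $G'\in\R^{n\times n_2}$. With probability at least $1-e^{-n/2}$ we have
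$\|\mathbf U\|_\op\le3\sqrt n$. In that case put
$$
\mathbf V=\frac{\mathbf U\Gamma'}{3\sqrt n}
+\Bigl(I-\frac{\mathbf U\mathbf U^T}{9n}\Bigr)^{1/2}G' ,
$$
where a Cholesky factor may serve as the square root. Given $\mathbf U$,
the columns of $\mathbf V$ are independent Gaussian vectors with identity
covariance, and the mean of $\mathbf V$ is $\rho\,\mathbf U\one_R\one_K^T$.
The rows of $(\mathbf U,\mathbf V)$ are the required observations. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm.lower}:} Suppose that the claim
fails. Then along a subsequence, to which we restrict from now on, the
error is less than $n^{-\tau}(\omega+\psi)$ with probability greater than
$3/4$, uniformly over $\Theta$.

\emph{Step 1: the parameter range.} By \eqref{eq.mmlow}, for large $n$ we
must have
\begin{equation}\label{eq.dominates}
\psi\ge n^{\tau/2}\bigl(\omega+s\sqrt d/n\bigr).
\end{equation}
Since $k_*\ge1$ and $r\ge2$, this implies $dk_*^2\ge n^{2\tau}$. It also
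implies $s^2d>n$. Indeed, if $x=s^2d/n\le1$, then $k_*\le s_N/x$ and
$sd^{3/4}/n\le\sqrt{xd/n}$, so $\psi\le x^{1/2-1/r}\omega\le\omega$.
Combining $s^2d>n$ with $sd=o(n)$ and $k_*\le n/(sd)$, we obtain
\begin{equation}\label{eq.range}
s\to\infty,\qquad k_*\le s,\qquad k_*^2d\le n,\qquad k_*sd\le n .
\end{equation}

\emph{Step 2: flattening a hypergraph.} Let $\theta=\tau/12$,
$w=\lceil n^\theta\rceil$, and
$$
t_1=\lfloor\log_wk_*^2\rfloor,\qquad t_2=\lfloor\log_wd\rfloor,\qquad
t_3=\lfloor\log_ws^2\rfloor .
$$
These integers are bounded, so they are constant along a further
subsequence. From $dk_*^2\ge n^{2\tau}$ and $s^2d>n$ we get $t_1+t_2\ge1$
and $t_2+t_3\ge1$. Consider the testing problem of Assumption
\ref{as.hpc} with $t=t_1+2t_2+t_3$ and $D=tw$. Divide the vertices into $t$
fixed parts of size $w$.

Define a binary matrix $\Gamma$ as follows. A row is a choice of one vertex
from each of the first $t_1+t_2$ parts. A column is a choice of one vertex
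from each of the other $t_3+t_2$ parts. The entry records whether the $t$
chosen vertices form a hyperedge. Group the rows by their first $t_1$
vertices and the columns by their first $t_3$ vertices. Every group then
has $w^{t_2}\le d$ members. By \eqref{eq.range} there are at most
$k_*^2\le N\wedge s^2$ row groups, at most $n$ rows, and at most $s^2$
column groups.

Under the null hypothesis the entries of $\Gamma$ are independent fair
bits. Under the alternative, condition on the clique. Then $\Gamma$ has the
form in Lemma \ref{lem.reduce}, where $R$ and $K$ are the rows and columns
made up of clique vertices. The set $R$ meets some number $k_0$ of row
groups in exactly $g$ rows each. The set $K$ meets $s_0$ column groups in
exactly $g'$ columns each. With probability tending to one, every part
contains between $w^{1/2-2\theta}$ and $w^{1/2-\theta}$ clique vertices.
Multiplying these counts and using \eqref{eq.range}, we get for large $n$
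\begin{gather*}
n^{-3\theta}k_*\le k_0\le k_*\wedge(s/2),\qquad
n^{-5\theta}s\le s_0\le s/2,\qquad
n^{-3\theta}\sqrt d\le g,g'\le\sqrt d .
\end{gather*}
In particular $|R||K|=k_0gs_0g'\le k_*sd\le n$. Also
$|R|,|K|\ge w^{1/2-2\theta}\ge w^{1/3}$.

\emph{Step 3: the regression problem.} Suppose for the moment that we know
a row $i_0\in R$ and the numbers $g$ and $|K|$. Apply Lemma
\ref{lem.reduce}. Put $\alpha=\rho^2|K|$, and take
$\sqrt{1+\alpha}\,U_{i_0}$ as the response. Place the other variables $U_i$
in the first $w^{t_1}$ groups of the design, according to their row groups.
These groups belong to $J$. Place the coordinates of $V$ in the next
$w^{t_3}$ groups, according to their column groups. There is room because
$p\ge2s^2$. Fill all unused positions, including that of $i_0$, with
independent standard Gaussian variables.

Lemma \ref{lem.collider} applies with $u=\one_R$ and $z=\rho\one_K$, since
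$\|u\|^2\|z\|^2\le n\rho^2\to0$. Up to total variation $o(1)$, the data
follow model \eqref{eq.model} with $k_0+s_0\le s$ relevant groups at most,
and with parameters in $\Theta$. The coefficient of $U_i$ is
$-b_0\one\{i\in R\}$, where $b_0=\alpha/\sqrt{1+\alpha}\ge\alpha/2$. By
Step 2,
$$
k_0^{1/r}\sqrt g\;b_0\ge\frac{c\,k_0^{1/r}\sqrt g\,s_0g'}{n\log n}
\ge\frac{c\,n^{-11\theta}\psi}{\log n},
$$
whereas $n^{-\tau}(\omega+\psi)\le2n^{-12\theta}\psi$ by
\eqref{eq.dominates}. Run the estimator. Let $x$ be the restriction of
$-\hat\beta/b_0$ to the row positions, with $x_{i_0}$ reset to $1$. With
probability at least $3/4-o(1)$,
\begin{equation}\label{eq.close}
\|x-\one_R\|_{J,r}\le k_0^{1/r}\sqrt g/100 .
\end{equation}

\emph{Step 4: recovering most of $R$.} Select the rows with $x_i>1/2$.
Discard every group in which the number of selected rows lies outside
$[g/2,2g]$, and call the remaining set $\hat R$. Say that a row group is
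bad if $x-\one_R$ has norm greater than $\sqrt g/10$ on it. By
\eqref{eq.close} at most $k_0/100$ groups are bad. Each contributes at most
$3g$ elements to the symmetric difference $\hat R\triangle R$. In any other
group at most $4g/100$ rows are misclassified, so the group is kept if and
only if it meets $R$. Hence $|\hat R\triangle R|\le0.07|R|$. It follows
that
\begin{equation}\label{eq.witness}
\begin{array}{l}
|\hat R|\ge w^{1/4},\text{ and at least $w^{1/4}$ columns of $\Gamma$}\\
\text{have at least $\tfrac34|\hat R|$ ones in the rows of $\hat R$,}
\end{array}
\end{equation}
because every column of $K$ has this property.

\emph{Step 5: the test.} There are only polynomially many, in $D$, possible
values of $(n,p,s,d,N,i_0,g,|K|)$. Carry out Steps 3 and 4 for each value
for which they are defined. Reject the null hypothesis if some resulting
set satisfies \eqref{eq.witness}. This takes polynomial time, and under the
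alternative it rejects with probability at least $3/4-o(1)$. Under the null
hypothesis put $y=\lceil w^{1/4}\rceil$. By Hoeffding's inequality, the
probability that any set of rows at all satisfies \eqref{eq.witness} is at
most
$$
\sum_{l\ge y}w^{t(l+y)}e^{-ly/8}\longrightarrow0 .
$$
The sum of the error probabilities is thus at most $1/4+o(1)$ along a
sequence $D\to\infty$. This contradicts Assumption \ref{as.hpc}. $\Box$

\section{Discussions}\label{sec.disc}

For Gaussian designs with bounded spectrum, the question of
\citet{LZ08} has two answers. For the whole vector, up to factors
$n^{o(1)}$, the optimal error in the $\ell_r$ norm of the group errors is
$$
s^{1/r}\sqrt{\frac dn}+\frac{s\sqrt d}n
\qquad\text{or}\qquad
s^{1/r}\sqrt{\frac dn}+\Bigl(\frac sn\Bigr)^{1-1/r}d^{3/4-1/r},
$$
according to whether computation is unrestricted or, under Assumption
\ref{as.hpc}, polynomial. The two agree at $r=2$, and they agree at
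$r=\infty$ when $d=1$. Thus neither the Euclidean theory of the group Lasso
nor the coordinatewise theory of the debiased Lasso encounters the gap.

Several questions remain. Our loss is Euclidean within each group. It
dominates the coordinatewise $\ell_r$ norm and exceeds it by at most a
factor $\sqrt d$. The upper bounds therefore hold for the coordinatewise
norm, and they are sharp for it up to $n^{o(1)}$ when $d=n^{o(1)}$. We have
not determined its polynomial-time rate when $d$ is a power of $n$. The
lower bounds use $p\ge s^{2+\eta}$, and the rates may be smaller when there
are fewer groups. We have not optimized the logarithms in Theorem
\ref{thm.upper}, or treated unknown $s$ and unequal group sizes. Finally,
the multi-response model behind the simultaneous Lasso has the block design
$I\otimes X$, which lies outside our model and needs a separate analysis.

\begin{thebibliography}{99}\small

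\bibitem[Berthet and Rigollet(2013)]{BR13}
Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for
sparse principal component detection. \emph{COLT}.

\bibitem[Brennan and Bresler(2020)]{BB20}
Brennan, M. and Bresler, G. (2020). Reducibility and
statistical-computational gaps from secret leakage. \emph{COLT}.

\bibitem[Brennan et al.(2018)]{BBH18}
Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and
computational lower bounds for problems with planted sparse structure.
\emph{COLT}.

\bibitem[Buhai et al.(2024)]{BDT24}
Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps
for improper learning in sparse linear regression. arXiv:2402.14103.

\bibitem[Cai and Guo(2017)]{CG17}
Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional
linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}
{\bf 45}, 615--646.

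\bibitem[Chen et al.(2026)]{CLTZ26}
Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and
adaptive models of variable selection. arXiv:2602.16568.

\bibitem[Das and Kempe(2011)]{DK11}
Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms
for subset selection, sparse approximation and dictionary selection.
\emph{ICML}.

\bibitem[d'Aspremont et al.(2007)]{AEJL07}
d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A
direct formulation for sparse PCA using semidefinite programming.
\emph{SIAM Rev.} {\bf 49}, 434--448.

\bibitem[Goldenshluger and Lepski(2011)]{GL11}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel
density estimation: oracle inequalities and adaptive minimax optimality.
\emph{Ann. Statist.} {\bf 39}, 1608--1632.

\bibitem[Huang and Zhang(2010)]{HZ10}
Huang, J. and Zhang, T. (2010). The benefit of group sparsity.
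\emph{Ann. Statist.} {\bf 38}, 1978--2004.

\bibitem[Javanmard and Montanari(2014)]{JM14}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis
testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}
{\bf 15}, 2869--2909.

\bibitem[Javanmard and Montanari(2018)]{JM18}
Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample
size for Gaussian designs. \emph{Ann. Statist.} {\bf 46}, 2593--2622.

\bibitem[Kolar et al.(2011)]{KLW11}
Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in
multi-task learning. \emph{J. Mach. Learn. Res.} {\bf 12}, 2415--2435.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} {\bf 28}, 1302--1338.

\bibitem[Liu and Zhang(2008)]{LZ08}
Liu, H. and Zhang, J. (2008). On the $\ell_1$-$\ell_q$ regularized
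regression. arXiv:0802.1517.

\bibitem[Lounici(2008)]{L08}
Lounici, K. (2008). Sup-norm convergence rate and sign concentration
property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.}
{\bf 2}, 90--102.

\bibitem[Lounici et al.(2011)]{LPGT11}
Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle
inequalities and optimal inference under group sparsity.
\emph{Ann. Statist.} {\bf 39}, 2164--2204.

\bibitem[Luo and Zhang(2022)]{LuoZ22}
Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures:
statistical optimality and computational limits. \emph{Ann. Statist.}
{\bf 50}, 584--613.

\bibitem[Ma and Wu(2015)]{MW15}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix
detection. \emph{Ann. Statist.} {\bf 43}, 1089--1116.

\bibitem[Mitra and Zhang(2016)]{MZ16}
Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group
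inference with de-biased scaled group Lasso. \emph{Electron. J. Stat.}
{\bf 10}, 1829--1873.

\bibitem[Raskutti et al.(2010)]{RWY10}
Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue
properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}
{\bf 11}, 2241--2259.

\bibitem[Ren et al.(2015)]{RSZZ15}
Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality
and optimalities in estimation of large Gaussian graphical models.
\emph{Ann. Statist.} {\bf 43}, 991--1026.

\bibitem[Tsybakov(2009)]{T09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[van de Geer et al.(2014)]{GBRD14}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On
asymptotically optimal confidence regions and tests for high-dimensional
models. \emph{Ann. Statist.} {\bf 42}, 1166--1202.

\bibitem[van de Geer and Stucky(2015)]{GS15}
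van de Geer, S. and Stucky, B. (2015). $\chi^2$-confidence sets in
high-dimensional regression. arXiv:1502.07131.

\bibitem[Xie and Huang(2026)]{XH26}
Xie, J. and Huang, D. (2026). Linear functional testing with general
loadings in sparse regression: separation rates and computational barriers.
arXiv:2605.21360.

\bibitem[Ye and Zhang(2010)]{YZ10}
Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig
selector for the $\ell_q$ loss in $\ell_r$ balls.
\emph{J. Mach. Learn. Res.} {\bf 11}, 3519--3540.

\bibitem[Yuan and Lin(2006)]{YL06}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression
with grouped variables. \emph{J. R. Stat. Soc. B} {\bf 68}, 49--67.

\bibitem[Zhang and Xia(2018)]{ZX18}
Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational
limits. \emph{IEEE Trans. Inform. Theory} {\bf 64}, 7311--7338.

\bibitem[Zhang and Zhang(2014)]{ZZ14}
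Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low
dimensional parameters in high dimensional linear models.
\emph{J. R. Stat. Soc. B} {\bf 76}, 217--242.

\bibitem[Zhang et al.(2014)]{ZWJ14}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the
performance of polynomial-time algorithms for sparse linear regression.
\emph{COLT}.

\end{thebibliography}

\end{document}
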